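# A Short Proof of the Privacy Guarantee for Superstring-Based Obfuscation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anonymized user can be recognized by a short pattern in their data trace. Guan, Takbiri, Goeckel, Houmansadr, and Pishro-Nik showed that writing a random shortest superstring into a vanishing fraction of the samples makes every such pattern common to many users. Their proof builds a truncated sum of Chernoff bounds and then estimates that sum piece by piece. We replace both stages by one application of Bernoulli's inequality. The result is a closed-form bound from which their guarantee follows by substitution, under weaker hypotheses and with the best possible leading constant. Their finite-length bounds are also proved in full.

**Index Terms.** De Bruijn sequence, obfuscation, pattern matching, privacy, superstring.

## I. Introduction

Removing names from data traces does little against an adversary who knows a pattern that occurs in only one of them. The privacy-protection mechanism (PPM) of Guan et al. [1], [2] counters this attack without a statistical model of the data. It overwrites randomly selected samples with the successive letters of a *superstring*, a word that contains every possible pattern.

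The analysis in [2] begins with two finite-length bounds (Theorems 1 and 2 there). It culminates in Theorem 3, which we take as the main theorem: among $n$ users, each acquires a prescribed pattern with probability at least $c/n^{1-\beta}$, although the obfuscation probability tends to zero.

Does this guarantee need the number of overwritten samples to be concentrated? The proof in [2] conditions on the position of the pattern in the superstring, and so needs a binomial tail bound for each position. It then locates the upper limit of the resulting sum, splits the sum in two, and estimates the parts numerically. We condition instead on the number of overwritten samples. The probability of missing the pattern is then at most an exponential function of that number, and this function can be averaged exactly. No tail bound is needed, and no sum remains to be estimated.

The contributions, all in Section IV, are:

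- We prove a closed-form privacy bound (Theorem 2) and deduce the main theorem from it (Theorem 3).
- We remove the lower bound that [2] imposes on the alphabet size, and weaken the assumption on the trace length. The constant improves from $0.05(h/2)^{l-1}$ to the optimal $(1-o(1))h^{l-1}$, where $l$ is the pattern length and $h$ is the permitted gap.
- We prove both finite-length bounds of [2] together (Theorem 1). This proof only condenses the original argument, and the main theorem no longer depends on it.

## II. Related Work

Takbiri et al. [3] study obfuscation against an adversary who matches the statistics of traces. The pattern matching model and the superstring mechanisms are due to Guan et al. [1], [2], and we know of no proof of their guarantee other than their own. We keep two of their observations and prove them again below: the pattern has a uniform position in the superstring, and reaching its first letter is independent of writing the remaining letters quickly enough.

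The other ingredients are classical. Bounding a systematic search from below by a memoryless one is familiar from Koopman's search theory [4], and our use of Bernoulli's inequality is a discrete form of that comparison. Theorem 1 uses Chernoff's exponential moment method [5]. The count of positions that shows our constant to be optimal is the usual first-moment count for subsequences with bounded gaps, as in Flajolet, Szpankowski, and Vallée [6].

## III. System Model, Definitions, and Metrics

We use the model of [2]. Each of $n$ users has a trace of length $m$ over an alphabet of size $r\ge2$. The traces are arbitrary. They are obfuscated independently and then relabeled by a random permutation, which does not affect the patterns they contain.

**Definition 1.** A *pattern* is a word $Q=q_1\cdots q_l$. Given an integer $h\ge1$, a sequence $Z$ *has* the pattern if there are times $1\le t_1<\cdots<t_l\le m$ with $Z(t_i)=q_i$ for all $i$ and $t_{i+1}-t_i\le h$ for all $i<l$.

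**Definition 2.** A user with pattern $Q$ has *$\epsilon$-privacy* if the obfuscated trace of each other user has $Q$ with probability at least $\epsilon$.

Fix the pattern $Q$ of the targeted user, and let $X$ be the trace of any other user. None of the lower bounds below depends on $Q$ or $X$.

## IV. Privacy Guarantee for Model-Free PPMs

### A. Constructions

Put $N=r^l$. An *$(r,l)$-superstring* contains each of the $N$ words of length $l$ as a contiguous block. The mechanism draws a random superstring and, independently, i.i.d. Bernoulli variables $W(1),W(2),\ldots$ with parameter $p=p_{\mathrm{obf}}\in(0,1]$.

The sample $X(k)$ is replaced when $W(k)=1$, and the $j$th replacement writes the $j$th letter of the superstring. An exhausted superstring is followed by a fresh one, but our lower bounds use only the first. There are two ways to draw it.

**Superstring-Based Obfuscation (SBU):** Concatenate the $N$ words in uniformly random order. The block $Q$ then starts at a position $L$ that is uniform on $\{1,\,l+1,\ldots,(N-1)l+1\}$.

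**Shortest-Length Superstring-Based Obfuscation (SL-SBU):** A De Bruijn sequence is a cyclic word of length $N$ in which every word of length $l$ occurs exactly once. Such sequences exist for all $r$ and $l$ [7], a fact needed only to define the mechanism. Take one, fixed or random, cut it at a uniformly random place, and append a copy of the first $l-1$ letters. The $N$ cuts put the start of $Q$ at $N$ different positions, so its position $L$ is uniform on $\{1,\ldots,N\}$.

### B. Analysis

**Definition 3.** Let $\mathcal B$ be the event that the obfuscated trace has $Q$ at times $t_1,\ldots,t_l$ that are all replacement times.

This is the event that the pattern arises through obfuscation, denoted in [2] by $\mathcal B_u$ for SBU and by $\mathcal B'_u$ for SL-SBU. A bound $\mathbb P(\mathcal B)\ge\epsilon$ gives $\epsilon$-privacy.

In the finite-length statements we assume $m>h(l-1)$ and write

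$$
G=m-h(l-1),\qquad S=\sum_{k=1}^{G}W(k),\qquad \rho=\bigl(1-(1-p)^h\bigr)^{l-1}.
$$

The variable $S$ is independent of $L$. Since it is binomial,

$$
\mathbb E\bigl[(1-y)^S\bigr]=(1-py)^G\le e^{-Gpy},\qquad 0\le y<1. \tag{1}
$$

**Lemma 1.** For either mechanism, $\mathbb P(\mathcal B)\ge\rho\,\mathbb P(L\le S)$.

*Proof.* Condition on the superstring and on $L$. The waiting times for successive replacements are independent, and each is at most $h$ with probability $1-(1-p)^h$. The event $L\le S$ says that the first $L$ of them total at most $G$. Independently, with probability $\rho$, each of the next $l-1$ is at most $h$. When both events occur, replacements $L,\ldots,L+l-1$ write $Q$ with gaps at most $h$ and finish by time $G+h(l-1)=m$. ∎

We first recover the finite-length bounds. A reader interested only in the main theorem can go directly to Theorem 2.

**Theorem 1** ([2, Theorems 1 and 2]). Let $s=l$ for SBU and $s=1$ for SL-SBU, and put $\delta_\alpha=1-s\alpha/(Gp)$. Then

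$$
\mathbb P(\mathcal B)\ge\frac{\rho}{N}\sum_{\alpha=0}^{\min\{N-1,\lfloor Gp/s\rfloor\}}\Bigl(1-e^{-\delta_\alpha^2Gp/2}\Bigr).
$$

*Proof.* In Lemma 1 we have $\mathbb P(L\le S)=\frac1N\sum_{\alpha=0}^{N-1}\mathbb P(S>s\alpha)$. Discard the terms with $s\alpha>Gp$. In each remaining term $\delta=\delta_\alpha\ge0$, so Markov's inequality and (1), with $y=1-e^{-\delta}\ge\delta-\delta^2/2$, give

$$
\mathbb P(S\le s\alpha)\le e^{\delta s\alpha}\,\mathbb E\bigl[e^{-\delta S}\bigr]\le e^{\delta(1-\delta)Gp-(\delta-\delta^2/2)Gp}=e^{-\delta^2Gp/2}. \qquad ∎
$$

Conditioning on $S$ instead of $L$ leads to a bound with no sum in it.

**Theorem 2.** For SL-SBU,

$$
\mathbb P(\mathcal B)\ge\bigl(1-(1-p)^h\bigr)^{l-1}\Bigl(1-e^{-Gp/r^l}\Bigr). \tag{2}
$$

*Proof.* Since $L$ is uniform on $\{1,\ldots,N\}$ and independent of $S$, Bernoulli's inequality gives

$$
\mathbb P(L>S\mid S)=\max\Bigl\{0,\,1-\frac SN\Bigr\}\le\Bigl(1-\frac1N\Bigr)^{S}.
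$$

Taking expectations and using (1), we get $\mathbb P(L>S)\le e^{-Gp/N}$. Now apply Lemma 1. ∎

The main theorem follows by substitution. From here on, $m$ and $r$ may depend on $n$.

**Theorem 3** (main theorem). Fix $l>1$, $h\ge1$, $0<\beta<1$, and $0<\theta<\frac{1-\beta}{l-1}$. Put

$$
d(n)=m\,n^{-\frac{1-\beta}{l-1}},\qquad p=n^{-\frac{1-\beta}{l-1}+\theta}.
$$

If $r^l\le d(n)n^{\theta l}$ and $m\to\infty$ as $n\to\infty$, then SL-SBU satisfies

$$
\mathbb P(\mathcal B)\ge\bigl(1-o(1)\bigr)\frac{h^{l-1}}{n^{1-\beta}}.
$$

*Proof.* Let $x=n^{-\theta(l-1)}$. Since $mp=d(n)n^\theta$, the hypothesis on $r$ says that $mp/r^l\ge x$. As $p\to0$, $x\to0$, and $G/m\to1$, the bound (2) gives

$$
\mathbb P(\mathcal B)\ge\bigl(1-(1-p)^h\bigr)^{l-1}\bigl(1-e^{-xG/m}\bigr)\sim(hp)^{l-1}x=\frac{h^{l-1}}{n^{1-\beta}}. \qquad ∎
$$

Theorem 3 of [2] has the same parameters and the same upper bound on $r$. It also assumes $r^l\ge d(n)n^\theta$, which we do not need, and $\liminf mp\ge9$, which implies $m\to\infty$. Its conclusion $\mathbb P(\mathcal B)\ge c(h,l)/n^{1-\beta}$ therefore holds for all large $n$, with any constant $c(h,l)<h^{l-1}$.

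**Remark 1 (small $n$).** The proof in [2] also takes $n$ large, but (2) gives a constant valid for every $n$ with $m\ge l$, that is, whenever a pattern fits in the trace. Lowering $h$ to $1$ only shrinks $\mathcal B$, and then $G=m-l+1\ge m/l$. Using $1-e^{-y}\ge y/(1+y)$ and $x\le1$, we obtain

$$
\mathbb P(\mathcal B)\ge p^{l-1}\bigl(1-e^{-x/l}\bigr)\ge\frac{p^{l-1}x}{l+1}=\frac{1}{(l+1)\,n^{1-\beta}}.
$$

**Remark 2 (the constant is optimal).** At most $mh^{l-1}$ tuples $(t_1,\ldots,t_l)$ satisfy the gap condition. Each consists entirely of replacement times with probability $p^l$, and each spells just one word. Summing over the $r^l$ patterns shows that, however the replacement letters are chosen, some $Q$ has

$$
\mathbb P(\mathcal B)\le\frac{mh^{l-1}p^l}{r^l}=\frac{d(n)n^{\theta l}}{r^l}\cdot\frac{h^{l-1}}{n^{1-\beta}}.
$$

Take $mp\ge9$ and $r=\lfloor(d(n)n^{\theta l})^{1/l}\rfloor$. Then $r\to\infty$, the first factor on the right tends to $1$, and all the hypotheses of [2, Theorem 3] hold for large $n$. So no constant larger than $h^{l-1}$ is valid for all patterns.

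## V. Conclusion

The privacy guarantee for SL-SBU follows from the uniform position of the pattern, the independence of waiting times, and the inequality $1-S/N\le(1-1/N)^S$. It requires no concentration estimate. The lower bound on the alphabet size and the threshold $9$ in [2] served only to control a sum of tail bounds, and avoiding that sum also yields the optimal leading constant.
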